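# The Price of Efficient Adaptability under Right Hand Side Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear programs in which the right hand sides of $m$ constraints range over a polytope and the other constraints are certain. The decision-maker prepares $k$ contingency plans and selects one after observing the data. Bertsimas and Caramanis proved that choosing two plans optimally is NP-hard. We ask how many plans an efficient algorithm needs in order to compete with the best $k$. For every fixed $k\ge2$, we compute in polynomial time $O(m^{k-1})$ plans whose worst-case cost is at most the optimal $k$-adaptability value. Unless NP = ZPP, the exponent is best possible. With $m^{k-1-\varepsilon}$ plans, no polynomial-time algorithm can guarantee any improvement over the robust solution, even when $k$ plans attain the re-optimization value. For $k=2$ and some $\delta>0$, the same conclusion holds for $m^\delta$ plans assuming only P ≠ NP.

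## 1 Introduction

A robust solution of an uncertain linear program must be feasible for every realization of the data, whereas re-optimization allows a different solution for each one. Bertsimas and Caramanis ([2],[3]) connected these models by a hierarchy whose $k^{th}$ level allows $k$ contingency plans. They showed that the second level is already NP-hard to optimize, even when only the right hand side is uncertain ([2, Proposition 7]). The recent classification in [16] likewise records NP-hardness for continuous problems with a fixed number $k\ge 2$ of plans and decision-independent uncertainty.

The reduction in [2] is from Partition. It therefore leaves room for pseudo-polynomial algorithms, for good approximations, and for algorithms that make up for a suboptimal choice of plans by using a few more of them. This paper settles these possibilities for right hand side uncertainty, under standard complexity assumptions. As in [2], all variables are adaptable, and the problem may have certain constraints in addition to its $m$ uncertain ones.

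**Contributions and Paper Outline**

Section 2 defines the model, and Section 3 describes the geometry behind the exponent $k-1$.

In Section 4 we prove the main lower bound. Fix $k\ge2$ and $0<\varepsilon<1$. Unless NP = ZPP, one cannot efficiently distinguish instances where $k$ plans close the entire gap between the robust and re-optimization values from instances where $m^{k-1-\varepsilon}$ plans close none of it. For $k=2$, a deterministic reduction gives the same conclusion with $m^\delta$ plans. In particular, 2-adaptability is strongly NP-hard, and NP-hard to approximate within any factor.

Earlier negative results are of a different kind. Hanasusanto et al. ([11]) show that evaluating a given list of binary plans is strongly NP-hard when its length is not fixed. El Housni and Goyal ([9]) exhibit problems for which policies with polynomially many pieces perform poorly. In our positive instances a perfect policy with $k$ pieces exists, and the obstacle is purely computational. In this respect the result resembles the hardness of coloring 2-colorable hypergraphs ([7]).

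In Section 5 we give the matching algorithm. For fixed $k$, it finds in polynomial time at most $\binom{m+k-1}{k-1}$ plans that perform at least as well as the best $k$. Thus $m+1$ plans suffice to match the best two. The exact polynomial algorithms of [12] require $k\le3$ and a bounded number of vertices, and those of [5] require fixed $k$ and fixed dimensions. By allowing more plans we avoid restrictions on the polytope and the dimensions. Recursive splitting of the uncertainty set appears in [2],[4],[17], and branch-and-bound in [21]. What we add is a polynomial-time guarantee relative to the $k^{th}$ level of the hierarchy. For comparisons with full adaptability, see [13],[18].

## 2 The Basic Setup

We use the model of [2, Section 5]:

$$
\text{Robust}(\mathcal P)\triangleq\left[\begin{array}{rl}\min: & c'x\\ \text{s.t.}: & Ax\ge b,\quad\forall b\in\mathcal P\\ & Dx\ge d\end{array}\right].\tag{2.1}
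$$

The data are rational, and $\mathcal P\subset\mathbb R^m$ is a nonempty polytope, given by vertices or by inequalities. To exclude unbounded problems, we assume that $Ax\ge0$ and $Dx\ge0$ imply $c'x\ge0$.

A *plan* is a vector $x$ with $Dx\ge d$. Its cost is $c'x$, and it *covers* $b$ if $Ax\ge b$. A list of plans covers a set if each point of the set is covered by some plan in the list. With $\inf\emptyset=+\infty$, define

$$
\begin{aligned}
\text{Adapt}_k(\mathcal P)&\triangleq\inf\{\max_j c'x_j:\ \text{the plans }x_1,\dots,x_k\text{ cover }\mathcal P\},\\
\text{ReOpt}(\mathcal P)&\triangleq\sup_{b\in\mathcal P}\ \inf\{c'x:\ \text{the plan }x\text{ covers }b\}.
\end{aligned}
$$

Then $\text{Robust}(\mathcal P)\ge\text{Adapt}_k(\mathcal P)\ge\text{ReOpt}(\mathcal P)$. We write $[m]=\{1,\dots,m\}$. Logarithms are to base 2, and implied constants may depend on $k$.

## 3 The Geometry of the Exponent

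Our hard instances use the uncertainty set

$$
\mathcal H_{m,k}\triangleq\Big\{b\in[0,1]^m:\ \sum_i b_i=k-1\Big\},\qquad 2\le k\le m.
$$

Its vertices are the $0/1$ vectors with $k-1$ ones. For $k=2$ it is the standard simplex. We say that $\beta$ *dominates* $b$ if $\beta\ge b$.

**Lemma 1** *(1) Let $T_1,\dots,T_k\subseteq[m]$ be pairwise disjoint. Let $\beta^j$ equal $1-1/k$ on $T_j$ and $1$ elsewhere. Then every point of $\mathcal H_{m,k}$ is dominated by some $\beta^j$.*

*(2) Let $s$ be an integer with $k\le s\le m$. Suppose that a family of vectors dominates every vertex of $\mathcal H_{m,k}$, and that each member has at most $s$ coordinates of value at least $1$. Then the family has at least $(m/s)^{k-1}$ members.*

PROOF. (1) If $b$ is not dominated, each $T_j$ contains an index $i_j$ with $b_{i_j}>1-1/k$. These $k$ indices are distinct, so $\sum_i b_i>k-1$, a contradiction.

(2) Each member dominates at most $\binom{s}{k-1}$ of the $\binom{m}{k-1}$ vertices, and $\binom{m}{k-1}/\binom{s}{k-1}\ge(m/s)^{k-1}$. $\square$

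We will construct a linear program in which a solution to an NP-hard problem yields cheap plans as in (1). If there is no solution, every cheap plan will be as in (2), with $s$ much smaller than $m$.

## 4 The Complexity of Obtaining Any Improvement

For $L=L(m)\ge k$, let $\text{Gap}(k,L)$ be the following problem. We are given an instance of (2.1) with $\mathcal P=\mathcal H_{m,k}$ and $\text{Robust}(\mathcal P)=1$, and must distinguish between two cases:

- **(Y)** $\text{Adapt}_k(\mathcal P)=\text{ReOpt}(\mathcal P)=0$.
- **(N)** No list of at most $L$ plans, each of cost less than $1$, covers the vertices of $\mathcal P$. In particular, $\text{Adapt}_{\lfloor L\rfloor}(\mathcal P)=1$.

**Proposition 1** *(1) For every fixed $k\ge2$ and $0<\varepsilon<1$, the problem $\text{Gap}(k,m^{k-1-\varepsilon})$ has no polynomial-time algorithm unless NP = ZPP.*

*(2) There is a constant $\delta>0$ such that $\text{Gap}(2,m^\delta)$ is NP-hard.*

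*Both statements hold for instances with $O(m)$ variables and constraints, and integer data of absolute value at most $m$.*

Say that an algorithm *improves* an instance if it lists plans that cover $\mathcal P$, all of cost less than $\text{Robust}(\mathcal P)$.

**Corollary 1** *Assume NP ≠ ZPP, and consider the instances with $\text{Adapt}_k(\mathcal P)=\text{ReOpt}(\mathcal P)<\text{Robust}(\mathcal P)$.*

*(1) For fixed $k\ge2$ and $0<\varepsilon<1$, no polynomial-time algorithm improves all of them using at most $m^{k-1-\varepsilon}$ plans.*

*(2) No algorithm with running time $f(k)n^{\rho}$, where $n$ is the input length and $\rho\ge1$ is independent of $k$, improves all of them for every $k$, however many plans it lists.*

PROOF. (1) Run the algorithm for its allotted time, and check the length of its list, the costs, and the coverage of the $\binom m{k-1}$ vertices. This solves $\text{Gap}(k,m^{k-1-\varepsilon})$.

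(2) Fix $k\ge3\rho+2$. With $\mathcal P$ given by inequalities, the hard instances have length $O(m^2\log m)$. For large $m$ the algorithm has time to list at most $m^{3\rho}\le m^{k-3/2}$ plans, so the same check applies. $\square$

The rest of this section proves Proposition 1.

### 4.1 Label Cover and a Linear Relaxation

A Label Cover instance consists of a bipartite multigraph $(U,V,E)$, an alphabet $\Sigma$, and a partial map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling $\ell:U\cup V\to\Sigma$ satisfies $e=(u,v)$ if $\pi_e(\ell(u))=\ell(v)$. The *value* of the instance is the largest fraction of edges, possibly weighted, that a labeling satisfies.

Dinur and Steurer ([8, Corollary 1.4]) prove the following. For every constant $\alpha>0$, it is NP-hard to decide whether an instance of size $n$, with $|\Sigma|\le n$, has value $1$ or value at most $(\log n)^{-\alpha}$.

We normalize these instances. Apply the theorem with $\alpha+1$, and let $N$ be the least power of $4$ that is at least $n^2$. Replace each edge of normalized weight $w$ by $\lfloor wN\rfloor$ unweighted copies. Then add at most $n$ copies of an edge of positive weight, to reach exactly $N$ edges. Value $1$ is preserved, and the value increases by at most $1/n$. Hence, for every fixed $\alpha$, it is NP-hard to distinguish value $1$ from value at most

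$$\gamma\triangleq(\log N)^{-\alpha}$$

for unweighted instances with $|E|=N$ a power of $4$ and $|U|,|V|,|\Sigma|\le N$. Throughout, we take $N$ sufficiently large.

We use a relaxation by local distributions, in the spirit of [20]. Fix an integer $\Delta\ge2$. A vector $y$ has coordinates $y_u(a)$ for $u\in U$ and $a\in\Sigma$. It also has coordinates $y_{\mathbf v}(\mathbf a)$ for $\mathbf v\in V^l$, $\mathbf a\in\Sigma^l$ and $0\le l\le\Delta$. The case $l=0$ is a single coordinate $y_\emptyset$, and the case $l=1$ gives $y_v(a)$. Let $\mathcal K$ be the cone of nonnegative $y$ such that:

- $\sum_a y_w(a)=y_\emptyset$ for every $w\in U\cup V$;
- $y_v(a')=\sum_{a:\pi_e(a)=a'}y_u(a)$ for every $e=(u,v)$ and $a'\in\Sigma$;
- the $t^{th}$ marginal of $y_{(v_1,\dots,v_l)}$ is $y_{v_t}$, for every tuple and every $1\le t\le l$.

There are $r=O(N^{2\Delta})$ coordinates and $O(N^{2\Delta})$ constraints. Put $\mathcal Y=\{y\in\mathcal K:y_\emptyset=1\}\subseteq[0,1]^r$. A labeling $\ell$ satisfying all edges gives a point $y^\ell\in\mathcal Y$, in which each distribution is concentrated on the labels chosen by $\ell$.

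For $y\in\mathcal Y$ and $e=(u,v)$, define the collision probability $\kappa_e(y)=\sum_a y_v(a)^2$. The next lemma is the usual link between two-prover games and quadratic programs (see [1]).

**Lemma 2** *If the instance has value at most $\gamma$, then $\frac1N\sum_e\kappa_e(y)\le\gamma$ for every $y\in\mathcal Y$.*

PROOF. Label each vertex $w$ independently according to $y_w$. By the second family of constraints, edge $e$ is satisfied with probability $\kappa_e(y)$. $\square$

### 4.2 Polynomial Tests

We need linear forms that separate true labelings from points with small collision probability. A signed sum of labels takes a single value under a true labeling, so it lies in at most one of $k$ disjoint intervals. Under a sufficiently spread distribution, most signed sums look Gaussian, and so reach every interval. This is the phenomenon studied by Diaconis and Freedman ([6]). We detect it with polynomials of constant degree, as in the classical moment problem.

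**Lemma 3** *For each $k$ there are integers $\Delta,C,h_0\ge2$, and polynomials $\varphi_1,\dots,\varphi_k$ of degree at most $\Delta$ with integer coefficients, such that:*

*(1) At each real point, at most one $\varphi_j$ is positive.*

*(2) If $h\ge h_0$ and $S=h^{-1/2}(\sigma_1+\dots+\sigma_h)$ for independent uniform signs $\sigma_t$, then $\mathbb E\varphi_j(S)\ge4$ and $\mathbb E[\varphi_j(S)^2]\le C$.*

PROOF. Let $Z$ be standard normal. The quadratic $w_j(t)=1-(t-2j)^2$ is positive exactly on $J_j=(2j-1,2j+1)$, and these intervals are disjoint.

The Gaussian measure weighted by $|w_j|$ has finite exponential moments, so polynomials are dense in its $L^2$ space. The map $\psi\mapsto\mathbb E[w_j(Z)\psi(Z)^2]$ is continuous on this space, and positive at the indicator of $J_j$. It is therefore positive at some polynomial $\psi_j$ with rational coefficients.

Scale $\psi_j$ so that $\varphi_j=w_j\psi_j^2$ has integer coefficients and $\mathbb E\varphi_j(Z)\ge5$. Then (1) holds. Each moment of $S$ converges to the corresponding moment of $Z$ as $h\to\infty$, which gives (2). $\square$

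Fix these polynomials, and use this $\Delta$ to define $\mathcal K$. For $h\ge h_0$, write the multilinear expansion on $\{\pm1\}^h$ as

$$
\varphi_j\Big(h^{-1/2}\sum_t\sigma_t\Big)=\sum_{I\subseteq[h],\ |I|\le\Delta}\hat\varphi_j(I)\prod_{t\in I}\sigma_t .
$$

By symmetry, $\hat\varphi_j(I)$ depends on $I$ only through $|I|$. The sum has at most $(h+1)^\Delta$ terms. Lemma 3, Parseval's identity and the Cauchy–Schwarz inequality give

$$
\mu_j\triangleq\hat\varphi_j(\emptyset)\ge4,\qquad \sum_I\hat\varphi_j(I)^2\le C,\qquad \sum_I|\hat\varphi_j(I)|\le M\triangleq Ch^\Delta.\tag{4.1}
$$

**Definition 1** *A **test** of length $h$ is a tuple $\omega=(e_1,\dots,e_h;g)$, where the $e_t$ are edges and $g:[h]\times\Sigma\to\{\pm1\}$. Let $v_t$ be the endpoint of $e_t$ in $V$. The test defines the linear forms*

$$
F_{\omega,j}(y)=\sum_{|I|\le\Delta}\hat\varphi_j(I)\sum_{\mathbf a\in\Sigma^I}y_{(v_t)_{t\in I}}(\mathbf a)\prod_{t\in I}g(t,a_t),\qquad j\in[k].
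$$

**Lemma 4** *(1) If $\ell$ satisfies all edges, then $F_{\omega,j}(y^\ell)>0$ for at most one $j$.*

*(2) Let $y,\tilde y\in\mathcal Y$. As a polynomial in $g$, the quantity $F_{\omega,j}(y)$ has constant term $\mu_j$, and the absolute values of its coefficients sum to at most $M$. Moreover,*

$$|F_{\omega,j}(y)|\le M,\qquad |F_{\omega,j}(y)-F_{\omega,j}(\tilde y)|\le MN^\Delta\|y-\tilde y\|_\infty.$$

*(3) Fix $y\in\mathcal Y$ and $e_1,\dots,e_h$, and put $\bar\kappa=\frac1h\sum_t\kappa_{e_t}(y)$. For uniformly random $g$ and every even $q\ge2$,*

$$\mathbb E\big[(F_{\omega,j}(y)-\mu_j)^q\big]\le(Cq^\Delta\bar\kappa)^{q/2}.$$

PROOF. We have $F_{\omega,j}(y^\ell)=\varphi_j\big(h^{-1/2}\sum_t g(t,\ell(v_t))\big)$, so (1) follows from Lemma 3. Part (2) follows from (4.1), because each $y_{\mathbf v}$ is a probability distribution on at most $N^\Delta$ points.

For (3), note that distinct pairs $(I,\mathbf a)$ give distinct multilinear monomials in $g$, even if some vertices $v_t$ coincide. Also, the sum of squared probabilities of a distribution is at most that of any of its marginals. Therefore

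$$
\begin{aligned}
\operatorname{Var}F_{\omega,j}(y)&=\sum_{I\ne\emptyset}\hat\varphi_j(I)^2\sum_{\mathbf a}y_{(v_t)_{t\in I}}(\mathbf a)^2\\
&\le\sum_{I\ne\emptyset}\hat\varphi_j(I)^2\,\frac1{|I|}\sum_{t\in I}\kappa_{e_t}(y)
=\bar\kappa\sum_{I\ne\emptyset}\hat\varphi_j(I)^2\le C\bar\kappa .
\end{aligned}
$$

The last equality uses the symmetry of the coefficients. The hypercontractive inequality ([15, Theorem 9.21]) states that $\|f\|_q\le(q-1)^{\Delta/2}\|f\|_2$ for $q\ge2$ and every polynomial $f$ of degree at most $\Delta$ in independent uniform signs. Apply it to $f=F_{\omega,j}(y)-\mu_j$. $\square$

### 4.3 From Tests to Contingency Plans

Let $\omega_{k+1},\dots,\omega_m$ be tests of a common length $h\ge h_0$. For $i>k$, put $F_{ij}=F_{\omega_i,j}$. For $i\le k$, put $F_{ii}(y)=y_\emptyset$ and $F_{ij}=0$ for $j\ne i$. Consider the following instance of (2.1), in the variables $z,\beta,y^1,\dots,y^k$:

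$$
\begin{array}{rll}
\min:&z\\
\text{s.t.}:&\beta\ge b,&\forall b\in\mathcal H_{m,k}\\
&\beta_i\le1-F_{ij}(y^j)/(kM),&i\in[m],\ j\in[k]\\
&z+\sum_j y^j_\emptyset=1,\quad z\ge0\\
&y^j\in\mathcal K,&j\in[k].
\end{array}\tag{4.2}
$$

Only the $m$ constraints $\beta\ge b$ are uncertain. Call the list of tests *$s$-sound* if, for every $y\in\mathcal Y$ and $j\in[k]$, at most $s$ indices $i\in[m]$ satisfy $F_{ij}(y)\le0$.

**Lemma 5** *(1) The robust value of (4.2) is $1$.*

*(2) If the Label Cover instance has value $1$, then (Y) holds.*

*(3) If the list is $s$-sound for an integer $k\le s\le m$, then (N) holds for every $L<(m/s)^{k-1}$.*

*(4) If $h\le N$ is a perfect square and $m\ge N^{2\Delta+1}$, then (4.2) can be written with $O(m)$ variables and constraints, and integer data of absolute value at most $m$.*

PROOF. (1) The plan with $z=1$, $\beta=\mathbf 1$ and all $y^j=0$ covers $\mathcal H_{m,k}$. A plan with $z<1$ has $y^j_\emptyset>0$ for some $j$. Then $\beta_j<1$, so the plan misses every vertex with $b_j=1$.

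(2) Let $\ell$ satisfy all edges. The sets $T_j=\{i:F_{ij}(y^\ell)>0\}$ are pairwise disjoint, by Lemma 4(1) and the definition of the first $k$ rows. Define plan $j$ by taking $z=0$, the $j^{th}$ block equal to $y^\ell$, the other blocks zero, and $\beta=\beta^j$ from Lemma 1(1). It is feasible because $F_{ij}(y^\ell)\le M$. These $k$ plans cover $\mathcal H_{m,k}$, and no plan has negative cost.

(3) Given a plan with $z<1$, choose $j$ with $y^j_\emptyset>0$, and put $y=y^j/y^j_\emptyset\in\mathcal Y$. If $\beta_i\ge1$, then $F_{ij}(y)\le0$. This happens for at most $s$ indices, so Lemma 1(2) applies.

(4) The counts follow from the description of $\mathcal K$. Since $\sqrt h$ is an integer, the coefficients of $F_{ij}$ are integer multiples of $h^{-\Delta/2}$. By (4.1) they have absolute value at most $M$. Multiplying the constraints that contain them by $kMh^{\Delta/2}$ gives integers of absolute value at most $kCh^{3\Delta/2}\le m$. $\square$

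### 4.4 Choosing the Tests

It remains to produce a list that is sound whenever the Label Cover value is at most $\gamma$. For the sharp exponent we sample the tests and take a union bound, as in the randomized amplification of clique hardness ([22]).

PROOF OF PROPOSITION 1(1). Set

$$\alpha=2\Delta+1,\qquad h=N,\qquad s=N^{2\Delta+1},\qquad m=s^{\lceil k/\varepsilon\rceil}.$$

Each of the $m-k$ tests lists every edge once, and has its own independent, uniformly random table $g$. The instance (4.2) is constructed in polynomial time and satisfies Lemma 5(4). If the value is $1$, then (Y) holds for every outcome.

Suppose the value is at most $\gamma$. Choose an even $q$ with $(\log N)^2\le q\le2(\log N)^2$. Then $Cq^\Delta\gamma\le C2^\Delta/\log N\le1$. For fixed $y\in\mathcal Y$ and $j$, Lemmas 2 and 4(3), Markov's inequality and $\mu_j\ge4$ give

$$\Pr\big[F_{\omega,j}(y)\le2\big]\le2^{-q}.\tag{4.3}$$

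Divide $[0,1]^r$ into cubes of side $1/(MN^\Delta)$. In each cube that meets $\mathcal Y$, fix one point of $\mathcal Y$, independently of the tests. The number of these representatives is at most

$$(MN^\Delta)^r=2^{O(N^{2\Delta}\log N)}.$$

If the list is not $s$-sound, then for some $y\in\mathcal Y$ and $j$, at least $s-k$ tests satisfy $F_{\omega,j}(y)\le0$. By Lemma 4(2), the representative $\tilde y$ of a cube containing $y$ satisfies $F_{\omega,j}(\tilde y)\le1$ for the same tests. Since $m$ is polynomial in $N$, we have $m2^{-q}\le1/2$. By (4.3) and independence, the list fails to be $s$-sound with probability at most

$$k\cdot2^{O(N^{2\Delta}\log N)}\cdot(m2^{-q})^{s-k}\le\frac12.$$

Finally, $(m/s)^{k-1}>m^{k-1-\varepsilon}$. By Lemma 5(3), case (N) holds with probability at least $1/2$.

A polynomial-time algorithm for the gap problem would thus give NP ⊆ coRP. Then NP = coNP ⊆ RP, and so NP = ZPP. $\square$

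The deterministic reduction uses two standard constructions.

*Extractors* ([10, Theorem 1.5]). For each integer $\nu\ge1$ and $0<\gamma<1$, there is an efficiently computable map $\text{Ext}:\{0,1\}^{3\nu}\times\{0,1\}^{\lambda}\to\{0,1\}^\nu$, with $\lambda=O(\log\nu+\log(1/\gamma))$, that has the following property. If $\xi$ is uniform on a set of at least $2^{2\nu}$ strings and $t$ is an independent uniform seed, then $\text{Ext}(\xi,t)$ is within total variation distance $\gamma$ of uniform.

*Small-bias sets* ([14]). For each $n$ and $0<\eta<1$, one can construct, in time polynomial in $n/\eta$, a multiset $G\subseteq\{\pm1\}^n$ on which every nonconstant multilinear monomial has mean at most $\eta$ in absolute value.

PROOF OF PROPOSITION 1(2). Let $k=2$ and $\alpha=\Delta+3$. Put $\nu=\log N$, and identify $E$ with $\{0,1\}^\nu$. Take the extractor with error $\gamma$. Pad its seed so that $\lambda$ is even and $h=2^\lambda\ge h_0$. Then $h$ is a perfect square, and both $h$ and $M$ are $(\log N)^{O(1)}$. Each of the $N^3$ strings $\xi$ defines a list of $h$ edges, $e_t=\text{Ext}(\xi,t)$.

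Choose an even $q$ with

$$\frac{\log N}{\log\log N}\le q\le\frac{2\log N}{\log\log N}.$$

Then $M^q=N^{O(1)}$. Let $G\subseteq\{\pm1\}^{[h]\times\Sigma}$ be a small-bias set with $\eta=1/(NM^q)$. Use the tests given by all pairs $(\xi,g)$ with $g\in G$, each repeated $N^{2\Delta}$ times. The construction takes polynomial time, Lemma 5(4) applies, and $m\le N^{c_0}$ for an absolute constant $c_0$. Value $1$ again gives (Y).

Suppose the value is at most $\gamma$, and fix $y\in\mathcal Y$ and $j$. Call $\xi$ *bad* if its list of edges has $\bar\kappa>2\gamma$. Fewer than $N^2$ strings are bad. Otherwise, a random edge from a random bad list would be $\gamma$-close to uniform. Since $0\le\kappa_e(y)\le1$, Lemma 2 would then bound its expected collision probability by $2\gamma$, a contradiction.

If $\xi$ is not bad, Lemma 4(3) gives, for uniform $g$,

$$\mathbb E\big[(F_{\omega,j}(y)-\mu_j)^q\big]\le(2Cq^\Delta\gamma)^{q/2}\le(\log N)^{-q}\le\frac1N.$$

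By Lemma 4(2), the absolute values of the coefficients in the multilinear expansion of $(F_{\omega,j}(y)-\mu_j)^q$ sum to at most $M^q$. Its mean over $G$ is therefore at most $1/N+\eta M^q=2/N$. Since $\mu_j\ge4$, at most a fraction $1/N$ of the tables in $G$ give $F_{\omega,j}(y)\le0$.

Including the bad strings and the first two rows, at most $2m/N+2\le3m/N$ indices satisfy $F_{ij}(y)\le0$. The list is thus $\lfloor3m/N\rfloor$-sound, and (N) holds for every $L<N/3$. Taking $\delta=1/(2c_0)$ gives $m^\delta\le\sqrt N<N/3$. $\square$

## 5 An Efficient Algorithm

We now show that the exponent $k-1$ is attained, with no loss in cost.

**Proposition 2** *Fix $k\ge1$. There is a deterministic polynomial-time algorithm that, given an instance of (2.1) with $\text{Adapt}_k(\mathcal P)<\infty$, returns at most*

$$\binom{m+k-1}{k-1}$$

*plans that cover $\mathcal P$, each of cost at most $\text{Adapt}_k(\mathcal P)$.*

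The idea is to split at the value $\tau^*=\min_j(Ax_j)_i$, where $x_1,\dots,x_k$ are optimal plans. Where $b_i>\tau^*$, one of the plans is useless. Where $b_i\le\tau^*$, all of them satisfy row $i$. So one side loses a plan and the other loses a constraint. We do not know $\tau^*$, but the next two lemmas let us find an adequate substitute.

Let $\mathcal G_\Lambda$ be the set of fractions whose numerator and denominator have absolute value at most $2^\Lambda$.

**Lemma 6** *For fixed $k$, there is a polynomial $\Lambda$ in the input length with the following property. If $\text{Adapt}_k(\mathcal P)<\infty$, then this value belongs to $\mathcal G_\Lambda$, and it is attained by plans with $(Ax_j)_i\in\mathcal G_\Lambda$ for all $i,j$.*

PROOF. We use the polynomial equivalence of the vertex and facet complexities of a rational polyhedron ([19, Theorem 10.2]). That is, a polyhedron is generated by points and rays of polynomial encoding length if and only if it is defined by inequalities of polynomial encoding length, regardless of their number.

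For $\iota=(i_1,\dots,i_k)\in[m]^k$, put

$$R_\iota=\{(b_{i_1},\dots,b_{i_k}):b\in\mathcal P\}-\mathbb R^k_+.$$

This is a full-dimensional polyhedron whose facet inequalities have polynomial encoding length. The plans fail to cover $\mathcal P$ exactly when there are $\iota$ and $b\in\mathcal P$ with $b_{i_j}>(Ax_j)_{i_j}$ for all $j$. Equivalently, for some $\iota$ the point $((Ax_j)_{i_j})_{j\in[k]}$ lies in the interior of $R_\iota$.

Thus the plans cover $\mathcal P$ exactly when, for every $\iota$, this point satisfies the reversed weak inequality of some facet of $R_\iota$. It follows that the tuples $(x_1,\dots,x_k,z)$ of covering plans with costs at most $z$ form a finite union of polyhedra of polynomial facet complexity. On this union $z$ is bounded below, by the assumption in Section 2. Its minimum is therefore attained at a point of polynomial encoding length. $\square$

**Lemma 7** *Consider a procedure that succeeds or fails on each rational input $\tau$, not necessarily monotonically. There is a search that makes $O(\Lambda)$ calls on inputs of length $O(\Lambda)$, does polynomial additional work, and either fails or returns an input on which the procedure succeeded. If the procedure succeeds on every $\tau\ge\tau^*$, for some $\tau^*\in\mathcal G_\Lambda$, then the search returns a value at most $\tau^*$.*

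PROOF. Start with $l=-2^{\Lambda+1}$ and $u=2^\Lambda$. Report failure if the procedure fails at $u$. Otherwise bisect, replacing $u$ by the midpoint after a success and $l$ by the midpoint after a failure, until $u-l<2^{-2\Lambda-1}$.

Distinct elements of $\mathcal G_\Lambda$ differ by at least $2^{-2\Lambda}$, so $(l,u]$ contains at most one. If there is one, continued fractions find it in polynomial time ([19, Chapter 6]). Return it if the procedure succeeds there. In all other cases return $u$.

Under the hypothesis on $\tau^*$, the first call succeeds, and $l<\tau^*$ throughout. If $\tau^*\le u$ at the end, the search returns $\tau^*$. Otherwise it returns a value at most $u<\tau^*$. $\square$

Fix $\Lambda$ as in Lemma 6. Below, $z$ is a cost budget, $Q\subseteq\mathcal P$ is a region, $1\le i\le m+1$ and $1\le p\le k$.

**Algorithm 1:** $\text{Cover}_z(Q,i,p)$.

(1) If $Q$ is empty, return the empty list.

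(2) If $p=1$ or $i=m+1$, solve the robust problem over $Q$. Return an optimal plan if the value is at most $z$, and fail otherwise.

(3) Otherwise, use Lemma 7 to search for $\tau$ such that $\text{Cover}_z(Q\cap\{b_i>\tau\},i,p-1)$ succeeds. Fail if the search fails.

(4) For this $\tau$, call $\text{Cover}_z(Q\cap\{b_i\le\tau\},i+1,p)$. Fail if this call fails. Otherwise return its list together with the list obtained for $\tau$ in step (3).

**Lemma 8** *(1) Any list returned by $\text{Cover}_z(Q,i,p)$ covers $Q$, and consists of at most $\binom{m-i+p}{p-1}$ plans of cost at most $z$.*

*(2) Suppose $Q$ is covered by plans $x_1,\dots,x_p$ of cost at most $z$, with all entries of the vectors $Ax_j$ in $\mathcal G_\Lambda$. Suppose also that each of these plans satisfies rows $1,\dots,i-1$ for every $b\in Q$. Then $\text{Cover}_z(Q,i,p)$ succeeds.*

PROOF. We use induction on $m-i+p$. In (1), coverage and cost are immediate. The bound on the length equals $1$ in step (2), and otherwise follows from

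$$\binom{m-i+p-1}{p-2}+\binom{m-i+p-1}{p-1}=\binom{m-i+p}{p-1}.$$

For (2), assume $Q\ne\emptyset$. If $p=1$ or $i=m+1$, then $x_1$ alone covers $Q$, so step (2) succeeds.

Otherwise put $\tau^*=\min_j(Ax_j)_i\in\mathcal G_\Lambda$. For $\tau\ge\tau^*$, a plan attaining this minimum covers no point of $Q\cap\{b_i>\tau\}$. The other $p-1$ plans therefore cover this set, and by induction the call in step (3) succeeds. By Lemma 7, the search returns some $\tau\le\tau^*$. All $p$ plans then satisfy rows $1,\dots,i$ throughout $Q\cap\{b_i\le\tau\}$. By induction, step (4) succeeds. $\square$

PROOF OF PROPOSITION 2. By Lemmas 6 and 8(2), $\text{Cover}_z(\mathcal P,1,k)$ succeeds for every $z\ge\text{Adapt}_k(\mathcal P)$. Applying Lemma 7 to the parameter $z$ gives a successful call with $z\le\text{Adapt}_k(\mathcal P)$. By Lemma 8(1), its list has the required properties.

It remains to bound the running time. A call with parameter $p$ leads to at most $m$ further calls with parameter $p$, and to $O(m\Lambda)$ direct calls with parameter $p-1$. Including the search over $z$, there are $O(m^{k-1}\Lambda^k)$ calls in total.

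Each region $Q$ is $\mathcal P$ intersected with at most $2m$ coordinate bounds of length $O(\Lambda)$. Emptiness is decided by a linear program that maximizes a common slack in the strict bounds. If $Q\ne\emptyset$, its closure is obtained by making these bounds weak. The $m$ numbers $\sup_{b\in Q}b_i$ are then values of linear programs. The robust problem over $Q$ is one more linear program, with these numbers as its right hand side. Hence each call does polynomial work outside its recursive calls. $\square$

Propositions 1 and 2 show that, for fixed $k\ge2$ and assuming NP ≠ ZPP, $k-1$ is the least exponent $\theta$ for which a polynomial-time algorithm can match the best $k$ plans with $O(m^\theta)$ plans. The lower bounds carry over to matrix uncertainty and to models with here-and-now variables, since these contain (2.1). The algorithm is proved only for (2.1). We do not know whether the sharp exponent follows from P ≠ NP alone.
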